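# Optimal Approximation Ratios for Robust Linear Filtering with Bounded and Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Tracking systems often face bounded adversarial noise together with random noise of which only the mean and covariance are known. For this setting Shtern and Ben-Tal used Semi-Definite Programming (SDP) to construct one linear filter whose mean worst case square error is within a factor $1+\pi/2$ of that of the best linear filter, for every noise distribution with the given moments. In this paper we prove that their constant is optimal. When the state dimension is part of the input, finding a linear filter with a smaller constant ratio is NP-hard, even for a single time step. With unlimited computation, the best ratio valid in all dimensions is exactly $2$. If the distribution is known to be Gaussian, or is given as a finite list, the polynomial time threshold is $\pi/2$, assuming $\mathsf P\ne\mathsf{NP}$. Under the same assumption their ratio $\sqrt{\pi/2}$ for purely bounded noise is also optimal. The hardness results apply to algorithms which only return a gain matrix and need not estimate its error. The main tool is a strengthening of the known hardness of the little Grothendieck problem, in which the near-maximizers are scaled sign vectors with a prescribed covariance.

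**Keywords** Robust Optimization · Semidefinite Programming · Estimation of Linear Systems · Hardness of Approximation

**Mathematics Subject Classification (2020)** 90C22 · 90C47 · 93E11 · 68Q17

## 1 Introduction

A tracking filter estimates the state of an object from noisy measurements. The standard model is the *dynamic linear system*

$$\begin{aligned}\mathbf x_t&=\mathbf F\mathbf x_{t-1}+\mathbf w_t\\ \mathbf y_t&=\mathbf H\mathbf x_t+\mathbf v_t,\end{aligned}\tag{1}$$

with state $\mathbf x_t\in\mathbb R^r$, observed output $\mathbf y_t\in\mathbb R^q$, known matrices $\mathbf F,\mathbf H$, and unknown noise $\mathbf w_t,\mathbf v_t$. A linear filter corrects its estimate through a gain matrix $\mathbf K$, and the design problem is to choose this matrix.

The right choice depends on the noise. For *random* white noise with known covariance, the Kalman filter [12] has the least mean square error among linear filters. For *bounded* noise, studied since Schweppe [16], one minimizes the worst case error instead.

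Shtern and Ben-Tal [18] consider noise whose blocks lie in separate ellipsoids. Using Nesterov's theorem [14], they compute by SDP a gain whose worst case error is at most $\sqrt{\pi/2}$ times the optimal one. They then add random noise with known mean and covariance, and measure performance by the *mean worst case square error*. The optimal gain now depends on the unknown distribution. Nevertheless, one SDP gives a gain which is within a factor $1+\pi/2\approx2.57$ of optimal for all admissible distributions at once. We call such a guarantee *distribution-free*. The factor drops to $2$ when the relaxation is exact. The proof combines the triangle inequality, the inequality of arithmetic and geometric means, and Nesterov's bound, so it is natural to ask whether a better design would lose less.

The closest earlier lower bounds concern the *evaluation* of a given filter. Maximizing a convex quadratic form over a cube is the little Grothendieck problem. Khot and Naor [13] proved that it is Unique-Games-hard to approximate within a constant below $\pi/2$, and Briët, Regev and Saket [3] proved that it is NP-hard. Chen, Valiant and Valiant [6] note the corresponding consequence for evaluating a fixed estimator in a related setting. These results show that the optimal *value* of the design problem is hard to approximate. They do not show that a good *gain* is hard to find: if the measurements are uninformative, the zero gain is optimal, however hard its error is to compute. They also give no ratio above $\pi/2$.

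In this paper we determine the best possible ratios for the design problem. For bounded noise the polynomial time threshold is $\sqrt{\pi/2}$, unless $\mathsf P=\mathsf{NP}$. The results for mixed noise are given in Table 1. The upper bounds in its right column are those of [18], and the upper bound $\pi/2$ is a short application of Nesterov's argument. Our contribution is the matching lower bounds.

**Table 1** Infimum of the ratios which can be guaranteed for the mean worst case square error of linear filters, uniformly in the state dimension

| | Distribution given (Gaussian or a finite list) | Distribution-free |
|---|---|---|
| Unlimited computation | $1$ | $2$ |
| Polynomial time, if $\mathsf P\neq\mathsf{NP}$ | $\pi/2$ | $1+\pi/2$ |

The difficulty in reaching $1+\pi/2$ is that the two losses must occur in the same instance. The random noise has to point in the directions where the bounded noise is largest, and these directions encode solutions of an NP-hard problem. Yet the reduction must write down the covariance of that noise without knowing a solution. We resolve this by constructing hard instances whose near-maximizers have covariance proportional to the identity. The requirement resembles that of zero-knowledge PCPs [10], but we need additional structure, and obtain it directly from Håstad's theorem on linear equations [11].

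Sect. 2 formulates the problems and gives the attainable ratios. Sect. 3 introduces a sensor selection problem and proves that the factor $2$ is optimal. Sect. 4 proves the hardness results, with one lemma deferred to Appendix A.

We write $[m]=\{1,\dots,m\}$, $[\mathbf a_1;\dots;\mathbf a_m]$ for vertical concatenation, $\mathbf A'$ for the transpose and $\otimes$ for the tensor product. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathbf e$ is the vector of all ones. The radius of a compact set is $\operatorname{rad}(Z)=\max_{\mathbf z\in Z}\|\mathbf z\|$. For a power of two $N$, $\mathbb F_N$ is the field of order $N$ and $\operatorname{tr}:\mathbb F_N\to\mathbb F_2$ is its trace. The Fourier coefficients of a function $f$ on a finite vector space over $\mathbb F_2$ are $\hat f(\alpha)=\mathbb E_w f(w)\alpha(w)$, where $w$ is uniform and $\alpha$ ranges over the $\pm1$-valued characters.

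## 2 Problem Formulation and Attainable Ratios

We use the normalized formulation of [18]. At a given time, with the earlier gains fixed, the estimation error of a linear filter for (1) is

$$\mathbf A\boldsymbol\chi+\mathbf B\boldsymbol\xi,\qquad \mathbf A=\mathbf K\mathbf C^1+\mathbf D^1,\quad \mathbf B=\mathbf K\mathbf C^2+\mathbf D^2 .$$

The bounded noise $\boldsymbol\chi$ lies in a product $\Omega$ of Euclidean unit balls. The distribution of the random noise $\boldsymbol\xi$ lies in the set $\mathcal P$ of all distributions with mean zero and covariance $\mathbf I$. The two performance measures are

$$\psi(\mathbf K)=\max_{\boldsymbol\chi\in\Omega}\|\mathbf A\boldsymbol\chi\|,\qquad \overline\varphi_P(\mathbf K)=\mathbb E_P\max_{\boldsymbol\chi\in\Omega}\|\mathbf A\boldsymbol\chi+\mathbf B\boldsymbol\xi\|^2 .$$

The first is used when all the noise is bounded. In the second the maximum is inside the expectation, so the bounded noise may depend on $\boldsymbol\xi$.

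**Definition 1** *A gain $\mathbf K$ is a $c$-approximation for an objective $f$ if $f(\mathbf K)\le c\inf f$. It is a distribution-free $c$-approximation if it is a $c$-approximation for $\overline\varphi_P$ for every $P\in\mathcal P$.*

Our ratios are the reciprocals of those in [18]. Algorithms are deterministic, receive rational data, and return a rational gain.

All our lower bounds hold for *one-step systems*. These have a single time step, $\mathbf F=\mathbf I$, no system noise, and initial estimate zero. The state $\mathbf x$ is partitioned into blocks, each lying in a Euclidean ball about the origin. The measurement noise is either bounded in a ball, or equal to $\mathbf R^{1/2}\boldsymbol\xi$ with $\mathbf R$ positive definite. The estimate is $\hat{\mathbf x}=\mathbf K\mathbf y$, so the error is $(\mathbf K\mathbf H-\mathbf I)\mathbf x+\mathbf K\mathbf v$.

Let $\boldsymbol{\mathcal I}_i$ be the orthogonal projection onto the $i$th block of $\boldsymbol\chi$. Set $\gamma(\mathbf K)=\|\mathbf B\|_F^2$ and

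$$\psi_{SDP}(\mathbf K)^2=\max\{\operatorname{Tr}(\mathbf A\mathbf X\mathbf A'):\ \mathbf X\succeq0,\ \operatorname{Tr}(\boldsymbol{\mathcal I}_i\mathbf X)\le1\ \ \forall i\}.$$

The following inequalities hold for all $\mathbf K$, $P\in\mathcal P$ and $\theta>0$ (see [14] and [18, (13) and (18)]):

$$\psi^2\le\psi_{SDP}^2\le\frac\pi2\psi^2,\qquad \psi^2+\gamma\le\overline\varphi_P\le(1+\theta)\psi^2+\Big(1+\frac1\theta\Big)\gamma. \tag{2}$$

Taking $\theta=2/\pi$ and $\theta=1$ gives the guarantees whose optimality we study.

**Proposition 1 ([18])** *A minimizer of $\psi_{SDP}$ is a $\sqrt{\pi/2}$-approximation for $\psi$. A minimizer of $\frac2\pi\psi_{SDP}^2+\gamma$ is a distribution-free $(1+\pi/2)$-approximation. Both are obtained by solving an SDP. A minimizer of $\psi^2+\gamma$ is a distribution-free $2$-approximation.*

For comparison, we record that Nesterov's argument gives a better ratio when only one objective has to be served.

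**Proposition 2** *An SDP of polynomial size yields a $\pi/2$-approximation for each of the following objectives:*

*(i) $\overline\varphi_P$, where $P\in\mathcal P$ is given as a finite list of atoms and probabilities;*

*(ii) $\overline\varphi_G$, where $G$ is the standard Gaussian distribution;*

*(iii) $\sup_{P\in\mathcal P}\overline\varphi_P$.*

*Proof* For an atom $\boldsymbol\xi_k$, symmetry of $\Omega$ shows that $\max_{\boldsymbol\chi}\|\mathbf A\boldsymbol\chi+\mathbf B\boldsymbol\xi_k\|$ is the value of $\psi$ for the matrix $[\mathbf A,\mathbf B\boldsymbol\xi_k]$, with one additional scalar block. Replacing each of these terms by its relaxation and using (2) proves (i).

For the other two objectives let $\mathbf E=[\mathbf A,\mathbf B]$ and

$$S(\mathbf K)=\max\left\{\operatorname{Tr}(\mathbf E\mathbf X\mathbf E'):\ \mathbf X=\begin{bmatrix}\mathbf X^{11}&\mathbf X^{12}\\ \mathbf X^{21}&\mathbf I\end{bmatrix}\succeq0,\ \ \operatorname{Tr}(\boldsymbol{\mathcal I}_i\mathbf X^{11})\le1\ \ \forall i\right\}.$$

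This problem is strictly feasible. By duality and the Schur complement, minimizing $S$ is the SDP

$$\min_{\mathbf K,\boldsymbol\mu,\mathbf U}\ \sum_i\mu_i+\operatorname{Tr}\mathbf U\quad\text{s.t.}\quad\begin{bmatrix}\sum_i\mu_i\boldsymbol{\mathcal I}_i&\mathbf 0&\mathbf A'\\ \mathbf 0&\mathbf U&\mathbf B'\\ \mathbf A&\mathbf B&\mathbf I\end{bmatrix}\succeq0 .$$

If $\boldsymbol\chi(\boldsymbol\xi)$ is a worst case response to $\boldsymbol\xi$, the second moment matrix of $[\boldsymbol\chi(\boldsymbol\xi);\boldsymbol\xi]$ is feasible. Hence $\overline\varphi_P\le S$ for all $P\in\mathcal P$.

Conversely, let $\mathbf X$ be optimal and let $[\mathbf g;\boldsymbol\xi]\sim N(\mathbf 0,\mathbf X)$. We have $\mathbb E\langle\mathbf A\mathbf g,\mathbf B\boldsymbol\xi\rangle\ge0$, since changing the sign of $\mathbf X^{12}$ preserves feasibility. The vector with coordinates $\chi_k=\sqrt{X_{kk}}\operatorname{sign}(g_k)$ lies in $\Omega$, and $\boldsymbol\chi-\sqrt{2/\pi}\,\mathbf g$ is uncorrelated with $[\mathbf g;\boldsymbol\xi]$. Therefore

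$$\overline\varphi_G\ge\mathbb E\|\mathbf A\boldsymbol\chi+\mathbf B\boldsymbol\xi\|^2\ge\mathbb E\big\|\sqrt{2/\pi}\,\mathbf A\mathbf g+\mathbf B\boldsymbol\xi\big\|^2\ge\frac2\pi S .$$

Both objectives thus lie between $\frac2\pi S$ and $S$. □

Each relaxed squared objective above is within a polynomial factor of $\|\mathbf A\|_F^2+\|\mathbf B\|_F^2$. Least squares therefore detects a zero optimum, and otherwise provides a bounded search region. The ellipsoid method [9] then attains the ratios of these SDPs in polynomial time, up to any fixed $\epsilon>0$.

## 3 A Sensor Selection Problem

In this section we construct systems with $m$ sensors in which a good filter must give substantial weight to one particular sensor.

An *ellipsoid sum* is a set $\mathbf A\Omega$, where $\mathbf A$ is a rational matrix and $\Omega$ is a product of Euclidean unit balls. It is convex and symmetric about the origin. Let $m\ge4$ and $d$ be powers of four, and let $Z_j=\mathbf A_j\Omega_j\subset\mathbb R^d$, $j\in[m]$, be ellipsoid sums. Let $n$ be $md$ plus the total number of columns of the $\mathbf A_j$, and put $\eta=1/(mn)$.

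The state is $\mathbf x=[\mathbf s;\mathbf x^1;\dots;\mathbf x^m]$, with $\mathbf s\in\mathbb R^d$, $\|\mathbf s\|\le2$ and $\mathbf x^j\in\eta\Omega_j$. The $j$th sensor reports

$$\mathbf y_j=\mathbf s+\mathbf z_j+\mathbf v_j,\qquad \mathbf z_j=\eta^{-1}\mathbf A_j\mathbf x^j. \tag{3}$$

Thus each sensor observes the position $\mathbf s$ with a bias $\mathbf z_j$ which ranges over $Z_j$. The remaining state coordinates are small, since $\|[\mathbf x^1;\dots;\mathbf x^m]\|\le1/m$. We also have $\eta\sqrt{md}\le1/m$.

We consider three models for $\mathbf v=[\mathbf v_1;\dots;\mathbf v_m]$.

(a) *Bounded noise:* $\|\mathbf v\|\le1/m$.

(b) *Weak random noise:* $\mathbf v=\eta\boldsymbol\xi$.

(c) *Common random noise:* $\mathbf v=\mathbf R^{1/2}\boldsymbol\xi$, where $\sigma\in(0,1]$ is rational and

$$\mathbf R^{1/2}=\sigma\sqrt{m/d}\,(\mathbf I-\boldsymbol\Pi)+\eta\boldsymbol\Pi,\qquad \boldsymbol\Pi=(\mathbf I_m-\mathbf e\mathbf e'/m)\otimes\mathbf I_d .$$

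All the data are rational. Since $\boldsymbol\Pi$ is an orthogonal projection, in (c) we have $\mathbf R=\frac{\sigma^2}{d}\,\mathbf e\mathbf e'\otimes\mathbf I_d+\eta^2\boldsymbol\Pi\succ0$.

Any gain $\mathbf K$ estimates the position by $\hat{\mathbf s}=\sum_j\mathbf K_j\mathbf y_j$ for some $d\times d$ matrices $\mathbf K_j$. We call $\lambda_j=\operatorname{Tr}(\mathbf K_j)/d$ the *weight* of sensor $j$. We denote by $\mathbf K^{(i)}$ the gain which sets $\hat{\mathbf s}=\mathbf y_i$ and estimates all other coordinates by zero.

**Definition 2** *Let $0<\rho\le1$. Sensor $i$ is $\rho$-good if $\operatorname{rad}(Z_i)\le\rho$ and there is a random unit vector $\mathbf u$, with $\mathbb E\mathbf u=\mathbf 0$ and $\mathbb E\mathbf u\mathbf u'=\mathbf I/d$, every realization of which satisfies*

$$\mathbf u\in Z_j\quad\forall j\ne i,\qquad\qquad |\mathbf z'\mathbf u|\le1/m\quad\forall\mathbf z\in Z_i .$$

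Noise in the direction $\mathbf u$ can be reinforced by the bias of every other sensor, but is almost orthogonal to the bias of the good one. The next result gives the cost of neglecting a good sensor.

**Proposition 3** *Let sensor $i$ be $\rho$-good, and let $\mathbf K$ be a gain with $\lambda_i=\min_j\lambda_j$.*

*In model (a), $\psi(\mathbf K)\ge1-2/m$ and $\psi(\mathbf K^{(i)})\le\rho+2/m$.*

*In model (b), $\overline\varphi_P(\mathbf K)\ge(1-2/m)^2$ and $\overline\varphi_P(\mathbf K^{(i)})\le(\rho+2/m)^2$ for every $P\in\mathcal P$.*

*In model (c), there is a $P_i\in\mathcal P$, not depending on $\mathbf K$, such that*

$$\overline\varphi_{P_i}(\mathbf K)\ge(1+\sigma-2/m)^2,\qquad \overline\varphi_{P_i}(\mathbf K^{(i)})\le\rho^2+\sigma^2+11/m .$$

*Proof* Let $\mathbf u$ be as in Definition 2. In model (c), let $\boldsymbol\zeta$ be a uniform sign vector independent of $\mathbf u$, and set

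$$\mathbf v_j=\sigma\mathbf u+\tilde{\mathbf v}_j,\qquad j\in[m], \tag{4}$$

with $\tilde{\mathbf v}=\eta\boldsymbol\Pi\boldsymbol\zeta$. Then $\mathbf v$ has mean zero and covariance $\mathbf R$, so the distribution $P_i$ of $\mathbf R^{-1/2}\mathbf v$ belongs to $\mathcal P$. In model (b), take $\mathbf u$ independent of $\mathbf v$, so that (4) holds with $\sigma=0$ and $\tilde{\mathbf v}=\mathbf v$. For the lower bound in model (a), take $\sigma=0$ and $\mathbf v=\tilde{\mathbf v}=\mathbf 0$. In every case $\tilde{\mathbf v}$ has mean zero and is independent of $\mathbf u$.

Choose any feasible state as a function of $\mathbf u$. Since $\|\mathbf u\|=1$, the number $\mathbb E\,\mathbf u'(\hat{\mathbf s}-\mathbf s)$ is a lower bound on $\psi(\mathbf K)$ in model (a), and on $\overline\varphi_P(\mathbf K)^{1/2}$ in the other models. The terms involving $\tilde{\mathbf v}$ have expectation zero, and $\mathbb E\,\mathbf u'\mathbf K_j\mathbf u=\lambda_j$. There are two cases.

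1. If $\lambda_i\le2/m$, choose $\mathbf s=-(1+\sigma)\mathbf u$, $\mathbf z_i=\mathbf 0$, and $\mathbf z_j=\mathbf u$ for $j\ne i$. Then $\mathbf y_i=-\mathbf u+\tilde{\mathbf v}_i$ and $\mathbf y_j=\tilde{\mathbf v}_j$ for $j\ne i$. Hence
$$\mathbb E\,\mathbf u'(\hat{\mathbf s}-\mathbf s)=1+\sigma-\lambda_i\ge1+\sigma-2/m.$$
2. If $\lambda_i>2/m$, then $\sum_j\lambda_j>2$. Choose $\mathbf s=(1-\sigma)\mathbf u$ and all $\mathbf z_j=\mathbf 0$. Then $\mathbf y_j=\mathbf u+\tilde{\mathbf v}_j$ for all $j$. Hence
$$\mathbb E\,\mathbf u'(\hat{\mathbf s}-\mathbf s)=\sum_j\lambda_j-1+\sigma>1+\sigma.$$

This proves the three lower bounds.

The error of $\mathbf K^{(i)}$ has norm at most $\|\mathbf z_i+\mathbf v_i\|+1/m$. This gives the upper bound in (a). It also gives the one in (b), by Minkowski's inequality and $\mathbb E\|\mathbf v\|^2\le1/m^2$. In (c) we have $\|\tilde{\mathbf v}\|\le1/m$, $\|\mathbf z_i+\sigma\mathbf u\|\le2$, and

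$$\|\mathbf z_i+\sigma\mathbf u\|^2\le\rho^2+\sigma^2+2/m .$$

The square error is therefore at most $(\|\mathbf z_i+\sigma\mathbf u\|+2/m)^2\le\rho^2+\sigma^2+11/m$. □

Since $\mathbb E\mathbf u=\mathbf 0$, adding a constant term to the filter would not affect these lower bounds.

### 3.1 Constructing the Bias Sets

We build the sets $Z_j$ from sets with the following property.

**Definition 3** *A set $Y\subset\mathbb R^k$ is full if there is a random vector $\mathbf u$ with values in $Y\cap\{\pm k^{-1/2}\}^k$ such that $\mathbb E\mathbf u\mathbf u'=\mathbf I/k$.*

We also use mutually unbiased bases, obtained in the classical way from quadratic forms (see [4]). For $a,b,c\in\mathbb F_m$, define $\mathbf h_{c,a,b}\in\mathbb R^{m^2}$ by

$$h_{c,a,b}(x,y)=\frac1m(-1)^{\operatorname{tr}(cxy+ax+by)},\qquad x,y\in\mathbb F_m .$$

For each fixed $c$ these vectors form an orthonormal basis. If $c\ne0$, summation over $y$ leaves only the term $x=b/c$, so

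$$\sum_{x,y\in\mathbb F_m}(-1)^{\operatorname{tr}(cxy+ax+by)}=\pm m. \tag{5}$$

We thus have $m$ orthonormal bases $U_1,\dots,U_m$ of $\mathbb R^{m^2}$, and vectors from different bases have inner product $\pm1/m$.

**Proposition 4** *Fix a power of four $m\ge4$. Given ellipsoid sums $Y_j\subset\mathbb R^{d_j}$, $j\in[m]$, with each $d_j$ a power of four, one can construct in polynomial time ellipsoid sums $Z_1,\dots,Z_m\subset\mathbb R^d$, where $d=m^2\prod_jd_j$, with the following property. For every $i\in[m]$ and $0<\rho\le1$, if $\operatorname{rad}(Y_i)\le\rho$ and $Y_j$ is full for all $j\ne i$, then sensor $i$ is $\rho$-good.*

*Proof* Identify $\mathbb R^d$ with $\mathbb R^{d_1}\otimes\dots\otimes\mathbb R^{d_m}\otimes\mathbb R^{m^2}$. For each $j$, reorder the factors to write this space as $\mathbb R^{d_j}\otimes W_j$. Let $\mathcal B_j$ be the orthonormal basis of $W_j$ obtained from the standard bases of $\mathbb R^{d_l}$, $l\ne j$, and the basis $U_j$ of the last factor. Put $n_j=|\mathcal B_j|=d/d_j$ and

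$$Z_j=\Big\{n_j^{-1/2}\sum_{\mathbf b\in\mathcal B_j}\mathbf p_{\mathbf b}\otimes\mathbf b\ :\ \mathbf p_{\mathbf b}\in Y_j\ \ \forall\mathbf b\in\mathcal B_j\Big\}.$$

This is an ellipsoid sum of polynomial size, with rational data because $n_j$ is a power of four. Orthonormality gives $\operatorname{rad}(Z_j)=\operatorname{rad}(Y_j)$.

Now let $i$ satisfy the hypothesis. For $j\ne i$, let $\mathbf u_j$ be the random vector of Definition 3 for $Y_j$. Let $\mathbf u_i$ be uniform on $\{\pm d_i^{-1/2}\}^{d_i}$, and let $\mathbf h$ be uniform on $U_i\cup(-U_i)$. Take all of these independent, and set

$$\mathbf u=\mathbf u_1\otimes\dots\otimes\mathbf u_m\otimes\mathbf h .$$

This is a unit vector with mean zero and covariance $\mathbf I/d$. For each $j$ write $\mathbf u=\mathbf u_j\otimes\mathbf w_j$, with $\mathbf w_j$ the product of the other factors.

If $j\ne i$, every coefficient of $\mathbf w_j$ in the basis $\mathcal B_j$ equals $\pm n_j^{-1/2}$. Since $\pm\mathbf u_j\in Y_j$, it follows that $\mathbf u\in Z_j$.

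In the basis $\mathcal B_i$, the vector $\mathbf w_i$ has $n_i/m^2$ nonzero coefficients, each equal to $\pm m\,n_i^{-1/2}$. Hence every $\mathbf z\in Z_i$ satisfies

$$|\mathbf z'\mathbf u|\le n_i^{-1/2}\rho\sum_{\mathbf b\in\mathcal B_i}|\mathbf b'\mathbf w_i|=\rho/m\le1/m .\qquad\square$$

The simplest choice of the sets $Y_j$ already settles the case of unlimited computation.

**Theorem 1** *For every power of four $m\ge16$ there is a one-step system with $r=m^3+m^2$ and $q=m^3$ which has no distribution-free $c$-approximation with $c<2-15/m$. Consequently $2$ is the smallest distribution-free ratio attainable by linear filters in all dimensions.*

*Proof* Apply Proposition 4 with $d_j=1$ and $Y_j=[-1,1]$. This set is full and has radius one, so every sensor is $1$-good. Use model (c) with $\sigma=1$. Given any gain $\mathbf K$, let $i$ be a sensor of least weight. By Proposition 3,

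$$\frac{\overline\varphi_{P_i}(\mathbf K)}{\overline\varphi_{P_i}(\mathbf K^{(i)})}\ge\frac{(2-2/m)^2}{2+11/m}\ge2-\frac{15}m .$$

The ratio $2$ is attained by Proposition 1. □

## 4 Hardness of Robust Filtering

In Theorem 1 the filter cannot choose the right sensor because it does not know the distribution. To go beyond $2$ we also give that sensor a smaller bias set, and make this hard to detect. The sets are supplied by the following theorem, proved in Sect. 4.1.

**Theorem 2** *For every fixed $\rho>\sqrt{2/\pi}$ there is a polynomial time algorithm which maps a Boolean formula $\Phi$ to an ellipsoid sum $Y(\Phi)$, in a dimension which is a power of four, such that:*

*(i) if $\Phi$ is satisfiable, then $Y(\Phi)$ is full;*

*(ii) if $\Phi$ is unsatisfiable, then $\operatorname{rad}(Y(\Phi))\le\rho$.*

With "radius at least one" in place of "full", this is the hardness gap of Briët, Regev and Saket [3]. Proposition 4 uses both parts of the stronger conclusion. The prescribed covariance makes $\mathbf R$ and the sensor weights independent of the unknown satisfying assignments. The equal magnitude of the coordinates lets one vector lie in $m-1$ bias sets at once.

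We can now prove the main result.

**Theorem 3** *Fix $\epsilon>0$, and let the dimensions be part of the input. If a polynomial time algorithm performs any one of the following tasks for all one-step systems, then $\mathsf P=\mathsf{NP}$:*

*(a) finding a $(\sqrt{\pi/2}-\epsilon)$-approximation for $\psi$, when all the noise is bounded;*

*(b) finding a $(\pi/2-\epsilon)$-approximation for any one of the three objectives in Proposition 2;*

*(c) finding a distribution-free $(1+\pi/2-\epsilon)$-approximation.*

*Proof* Suppose such an algorithm exists. We use the noise model of Sect. 3 with the same letter as the task. For objective (i) of Proposition 2 we supply the uniform distribution on the vectors $\pm\sqrt q\,\mathbf e_k$, where $\mathbf e_1,\dots,\mathbf e_q$ is the standard basis and $q=md$.

The quotients of the lower and upper bounds in Proposition 3 are

$$\frac{1-2/m}{\rho+2/m},\qquad\left(\frac{1-2/m}{\rho+2/m}\right)^2,\qquad\frac{(1+\sigma-2/m)^2}{\rho^2+\sigma^2+11/m}.$$

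As $m\to\infty$, $\rho\downarrow\sqrt{2/\pi}$ and $\sigma\to2/\pi$, they tend respectively to $\sqrt{\pi/2}$, $\pi/2$ and

$$\frac{(1+2/\pi)^2}{2/\pi+4/\pi^2}=1+\frac\pi2 .$$

Fix a power of four $m$, a number $\rho\in(\sqrt{2/\pi},1)$ and a rational $\sigma\in(0,1]$ for which the relevant quotient exceeds the ratio of the algorithm. By Proposition 3, a $\rho$-good sensor cannot have least weight in the gain which the algorithm returns.

We use this fact to shorten lists of formulas. Given $\Phi_1,\dots,\Phi_m$, put

$$Y_j=Y\Big(\bigvee_{l\ne j}\Phi_l\Big),\qquad j\in[m].$$

Construct the sets $Z_j$ of Proposition 4 and the system (3). Run the algorithm, and let $i$ be a sensor of least weight. This takes polynomial time because $m$ is fixed.

Suppose $\Phi_i$ were the only satisfiable formula among the $m$. By Theorem 2, $\operatorname{rad}(Y_i)\le\rho$ and every other $Y_j$ would be full. Sensor $i$ would then be $\rho$-good, which is impossible. Hence deleting $\Phi_i$ does not change whether the list contains a satisfiable formula.

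To decide whether a formula is satisfiable, start with the list containing only that formula, and process its variables in order. For each variable, replace every formula in the list by its two restrictions. Then, while the list has at least $m$ members, apply the deletion procedure to any $m$ of them. The list always has fewer than $2m$ members, each a restriction of the input. It contains a satisfiable formula exactly when the input is satisfiable. At the end all its members are constants, so satisfiability is decided in polynomial time. □

The last step is the pruning argument from the theory of selective and membership comparable sets [17, 1, 2, 15]. Theorems 1 and 3, together with Propositions 1 and 2, establish Table 1.

### 4.1 Hard Instances with a Prescribed Covariance

We start from parity tests whose near-solutions have uncorrelated coordinates. Identify $\{0,1,2,3\}$ with $V=\mathbb F_2^2$. A *test* over a finite set $\Gamma$ is a tuple $(b;w_0,w_1,w_2,w_3)\in\{\pm1\}\times\Gamma^4$. An assignment $X:V\times\Gamma\to\{\pm1\}$ *passes* the test if $\prod_{a\in V}X(a,w_a)=b$.

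**Lemma 1** *For every fixed $\delta>0$ there is a polynomial time algorithm which maps a formula $\Phi$ to a set $\Gamma$, whose size is a power of four, and an explicit rational distribution on tests, with the following properties.*

*(i) Each $w_a$ is uniform on $\Gamma$.*

*(ii) If $\Phi$ is satisfiable, there is a random assignment $X$ with $\mathbb E\,X(p)X(p')=0$ for all $p\ne p'$, every realization of which passes a random test with probability at least $1-\delta$.*

*(iii) If $\Phi$ is unsatisfiable, then $\big|\mathbb E\,b\prod_{a\in V}f_a(w_a)\big|\le\delta$ for all $f_0,\dots,f_3:\Gamma\to[-1,1]$.*

The proof is given in Appendix A.

We also need the mean central limit theorem [7, Theorem 1.1]. It states that if $S_1,\dots,S_k$ are independent and centered, with total variance one, then the $L^1$ distance between the distribution function of their sum and the standard normal one is at most $\sum_i\mathbb E|S_i|^3$. This distance bounds the difference in expectation of any 1-Lipschitz function. For independent uniform signs $\omega_i$ and any real vector $\mathbf c$, we obtain

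$$\mathbb E\Big|\sum_i\omega_ic_i\Big|\le\sqrt{2/\pi}\,\|\mathbf c\|+\max_i|c_i|. \tag{6}$$

The use of such sums to detect a large coordinate follows [3]. Products of independent parity tests, which we use to form the coordinates, also appear in [5].

*Proof of Theorem 2* Choose a rational $\kappa>0$ with $\sqrt{2/\pi}+3\kappa\le\rho$. Then choose an integer $\ell$ and a number $\delta>0$ such that

$$\delta+(5/8)^\ell\le\kappa^8,\qquad \ell\delta\le\kappa^2, \tag{7}$$

and apply Lemma 1.

*Construction.* Let $\mathcal X=(V\times\Gamma)^\ell$, whose size is a power of four. Give functions on $\mathcal X$ the inner product $\mathbb E fg$ under the uniform distribution. The map $f\mapsto|\mathcal X|^{-1/2}f$ identifies this space isometrically with $\mathbb R^{|\mathcal X|}$.

Let $t$ consist of $\ell$ independent tests $(b^k;w^k_0,\dots,w^k_3)$, $k\in[\ell]$. For $f:\mathcal X\to\mathbb R$ define $f_t:V^\ell\to\mathbb R$ by

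$$f_t(a_1,\dots,a_\ell)=\Big(\prod_{k:\,a_k=0}b^k\Big)\,f\big((a_1,w^1_{a_1}),\dots,(a_\ell,w^\ell_{a_\ell})\big).$$

Let $\omega=(\omega_\alpha)$ be independent uniform signs indexed by the characters of $V^\ell$, and set

$$(Mf)(t,\omega)=\sum_\alpha\omega_\alpha\hat f_t(\alpha).$$

For random $t$ and uniform $a\in V^\ell$, the point at which $f_t(a)$ evaluates $f$ is uniform on $\mathcal X$, by Lemma 1(i). Parseval's identity gives

$$\mathbb E(Mf)^2=\mathbb E_t\sum_\alpha\hat f_t(\alpha)^2=\mathbb Ef^2. \tag{8}$$

Thus $M$ is an isometry into the $L^2$ space of the pair $(t,\omega)$, and its adjoint satisfies $M^*M=I$. Define

$$Y(\Phi)=\{M^*\chi+h\ :\ |\chi(t,\omega)|\le1\ \ \forall(t,\omega),\quad\|h\|\le\kappa\}.$$

This is an ellipsoid sum, with one scalar block for each $(t,\omega)$ and one block for $h$. Since $\ell$ is constant, its rational data can be computed in polynomial time.

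*Satisfiable case.* Let $f=X^1\otimes\dots\otimes X^\ell$, where the $X^k$ are independent copies of the assignment in Lemma 1(ii). The values of $f$ are $\pm1$, and $\mathbb Ef(p)f(p')=0$ for $p\ne p'$. It remains to show that every realization of $f$ lies in $Y(\Phi)$.

Fix a realization, and let $\mathcal E$ be the event that $X^k$ passes the $k$th test for every $k$. Its probability is at least $1-\ell\delta$. A sign function on $V$ whose four values have product one is, up to sign, a character. On $\mathcal E$, the function $f_t$ is a tensor product of such functions, so it too is a character up to sign. Hence $|Mf|=1$ on $\mathcal E$.

Put $\chi=\mathbf 1_{\mathcal E}Mf$. Then $|\chi|\le1$, and by (7) and (8),

$$\|f-M^*\chi\|^2\le\|Mf-\chi\|^2=1-\operatorname{Prob}(\mathcal E)\le\kappa^2 .$$

So $f\in Y(\Phi)$, and $Y(\Phi)$ is full.

*Unsatisfiable case.* By duality,

$$\operatorname{rad}(Y(\Phi))\le\kappa+\max_{\|f\|\le1}\mathbb E|Mf| .$$

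Fix $f$ with $\|f\|\le1$. By (6) and (8),

$$\mathbb E|Mf|\le\sqrt{2/\pi}+\mathbb E_t\max_\alpha|\hat f_t(\alpha)| .$$

It suffices to bound the last term by $2\kappa$. Write $f=g+h$, where $g=f\,\mathbf 1_{\{|f|\le1/\kappa\}}$. For the large values we have

$$\mathbb E_t\max_\alpha|\hat h_t(\alpha)|\le\mathbb E|h|\le\kappa\,\mathbb Ef^2\le\kappa .$$

For the bounded part,

$$\Big(\mathbb E_t\max_\alpha|\hat g_t(\alpha)|\Big)^4\le\mathbb E_t\sum_\alpha\hat g_t(\alpha)^4=\mathbb E_{a^0+a^1+a^2+a^3=0}\ \mathbb E_t\prod_{j=0}^3g_t(a^j), \tag{9}$$

where $(a^0,\dots,a^3)$ is uniform among the quadruples in $V^\ell$ with sum zero.

In a given coordinate, the four entries of this quadruple are distinct with probability $24/64=3/8$. These events are independent across coordinates. Suppose the entries are distinct in coordinate $k$, and condition on all tests except the $k$th. The product in (9) then has the form

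$$\kappa^{-4}\,b^k\prod_{a\in V}f_a(w^k_a)$$

for some functions $f_a:\Gamma\to[-1,1]$. By Lemma 1(iii), its expectation is at most $\kappa^{-4}\delta$. If there is no such coordinate, the product is at most $\kappa^{-4}$.

The right side of (9) is therefore at most $\kappa^{-4}(\delta+(5/8)^\ell)\le\kappa^4$. Altogether, $\operatorname{rad}(Y(\Phi))\le\sqrt{2/\pi}+3\kappa\le\rho$. □

## 5 Summary

We determined the best approximation ratios for designing robust linear filters under block ellipsoidal noise bounds, uniformly in the state dimension. Unless $\mathsf P=\mathsf{NP}$, no polynomial time algorithm improves on the constants $\sqrt{\pi/2}$ and $1+\pi/2$ of Shtern and Ben-Tal. For mixed noise, computation alone costs a factor $\pi/2$, ignorance of the distribution alone costs a factor $2$, and the two together cost $1+\pi/2$.

Our examples use a growing state dimension and noise whose normalized coordinates are uncorrelated but dependent. They do not determine the best distribution-free ratio in a fixed dimension, for noise with independent coordinates, or for nonlinear filters.

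## Appendix A Parity tests with uncorrelated near-solutions

We prove Lemma 1. Håstad's theorem [11] states that, for every fixed $\delta_1>0$, a formula can be mapped in polynomial time to a list of equations $x_ix_jx_k=b$ over $\{\pm1\}$, each in three distinct variables, with the following properties. If the formula is satisfiable, some assignment satisfies a fraction at least $1-\delta_1$ of the equations. Otherwise every assignment satisfies a fraction at most $1/2+\delta_1$.

*Preparing the equations.* List each equation in all six orders. Write $i_1(e),i_2(e),i_3(e)$ for the variables of equation $e$, and $b_e$ for its right side. The trilinear form

$$\Theta(\mathbf p,\mathbf q,\mathbf r)=\mathbb E_e\,b_e\,p_{i_1(e)}\,q_{i_2(e)}\,r_{i_3(e)}$$

is then symmetric.

In the unsatisfiable case, $\Theta(\mathbf p,\mathbf p,\mathbf p)\le2\delta_1$ for every sign vector $\mathbf p$. This polynomial is odd and multilinear, so its absolute value is at most $2\delta_1$ on the whole cube. For independent uniform signs $\omega_1,\omega_2,\omega_3$ and $\mathbf s=\omega_1\mathbf p+\omega_2\mathbf q+\omega_3\mathbf r$, we have

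$$6\,\Theta(\mathbf p,\mathbf q,\mathbf r)=\mathbb E\,\omega_1\omega_2\omega_3\,\Theta(\mathbf s,\mathbf s,\mathbf s).$$

Hence $|\Theta|\le9\delta_1$ whenever its three arguments lie in the cube.

Let $N$ be the least power of four which is at least $1/\delta_1$ times the length of the list. Repeat the list cyclically until it has length $N$. The incomplete last cycle is a fraction at most $\delta_1$ of the new list. With $\delta_0=10\delta_1$, the new list has these properties:

- in the satisfiable case, some assignment $\mathbf x^*$ violates a fraction at most $\delta_0$ of the equations;
- in the unsatisfiable case, $|\Theta|\le\delta_0$ for all arguments in the cube.

We choose $\delta_1$ so that $\delta_0\le1$ and $5\sqrt{\delta_0}\le\delta$, and index the equations by $\mathbb F_N$.

*The tests.* Let $\Gamma=\mathbb F_N^7$. For $w=(x_1,x_2,y_1,y_2,z_1,z_2,z_3)\in\Gamma$ and $a\in\{1,2,3\}$ put

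$$c_a(w)=z_a+x_1y_1+x_2y_2,\qquad \Gamma_{a,i}=\{w\in\Gamma:\ i_a(c_a(w))=i\}.$$

For each $a$, the sets $\Gamma_{a,i}$ partition $\Gamma$. Since $c_a(w)$ is uniform when $w$ is uniform, the density of $\Gamma_{a,i}$ equals the fraction of equations having variable $i$ in position $a$.

A test is drawn as follows. Choose an equation $e$ uniformly. Given $e$, choose $w_a$ uniformly in $\Gamma_{a,i_a(e)}$, independently for $a=1,2,3$. Set $w_0=w_1+w_2+w_3$ and $b=b_e$. This distribution can be listed in polynomial time.

For a nonempty $\Gamma_{a,i}$, let $\nu=\nu_{a,i}$ be its indicator function scaled to have mean one. Then $0\le\nu\le N$. As $\nu$ is a function of $c_a(w)$, it has an expansion

$$\nu(w)=\sum_{\beta\in\mathbb F_N}\theta_\beta\,(-1)^{\operatorname{tr}(\beta z_a)}(-1)^{\operatorname{tr}(\beta x_1y_1)}(-1)^{\operatorname{tr}(\beta x_2y_2)},\qquad\theta_0=1,\quad|\theta_\beta|\le1 .$$

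For $\beta\ne0$, identity (5) over $\mathbb F_N$ shows that all Fourier coefficients of $(-1)^{\operatorname{tr}(\beta xy)}$ on $\mathbb F_N^2$ equal $\pm1/N$. Different values of $\beta$ contribute to different characters of $\Gamma$. Therefore

$$|\hat\nu(\alpha)|\le N^{-2}\quad\text{for every nontrivial character }\alpha. \tag{10}$$

Moreover, a nontrivial character with $\hat\nu(\alpha)\ne0$ depends on $z_a$, and on neither of the other two $z$-coordinates.

*Proof of (i).* For $a=1,2,3$, the test selects a class $\Gamma_{a,i}$ with probability equal to its density, and then a uniform point in that class. So $w_a$ is uniform. Given $e$, the density of $w_0$ has Fourier coefficients $\prod_{a=1}^3\hat\nu_{a,i_a(e)}(\alpha)$. These vanish for nontrivial $\alpha$, by the observation after (10). So $w_0$ is uniform as well.

*Proof of (ii).* Choose a uniform character $\alpha$ of $\Gamma$. Independently choose signs $s_0,\dots,s_3$, uniformly subject to $s_0s_1s_2s_3=1$. Define

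$$X(0,w)=s_0\,\alpha(w),\qquad X(a,w)=s_a\,\alpha(w)\,x^*_{i_a(c_a(w))}\quad(a=1,2,3).$$

On a test drawn from equation $e$, the product of the four values is $x^*_{i_1(e)}x^*_{i_2(e)}x^*_{i_3(e)}$. Hence every realization of $X$ passes with probability at least $1-\delta_0\ge1-\delta$.

If $a\ne a'$, then $\mathbb E\,s_as_{a'}=0$. If $w\ne w'$, then $\mathbb E\,\alpha(w)\alpha(w')=0$. Thus $\mathbb E\,X(p)X(p')=0$ for all $p\ne p'$.

*Proof of (iii).* We first show that if $g=f\nu$, with $|f|\le1$ and $\nu=\nu_{a,i}$, then

$$\max_\alpha|\hat g(\alpha)|\le1,\qquad\sum_\alpha|\hat g(\alpha)|^3\le4. \tag{11}$$

This is an elementary case of the restriction estimates for pseudorandom majorants (compare [8]). The first inequality follows from $\mathbb E|g|\le1$.

For the second, let $\Lambda$ index the $N^2$ coefficients of largest absolute value. Put $Q=\sum_{\alpha\in\Lambda}\hat g(\alpha)^2$ and $h=\sum_{\alpha\in\Lambda}\hat g(\alpha)\alpha$. By the Cauchy–Schwarz inequality and (10),

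$$Q^2=(\mathbb E\,f\nu h)^2\le\mathbb E\,\nu h^2\le Q+N^{-2}\Big(\sum_{\alpha\in\Lambda}|\hat g(\alpha)|\Big)^2\le2Q .$$

So $Q\le2$, and every coefficient outside $\Lambda$ has absolute value at most $\sqrt2/N$. Also $\sum_\alpha\hat g(\alpha)^2\le\mathbb E\nu^2\le N$. Hence $\sum_\alpha|\hat g(\alpha)|^3\le2+\sqrt2$, which proves (11).

Now let $f_0,\dots,f_3:\Gamma\to[-1,1]$. Put $g_{a,i}=f_a\nu_{a,i}$, with $g_{a,i}=0$ if $\Gamma_{a,i}$ is empty. Expand $f_0(w_1+w_2+w_3)$ in characters. Conditional independence of $w_1,w_2,w_3$ gives

$$\mathbb E\,b\prod_{a=0}^3f_a(w_a)=\sum_\alpha\hat f_0(\alpha)\,\Theta_\alpha,\qquad\Theta_\alpha=\mathbb E_e\,b_e\prod_{a=1}^3\hat g_{a,i_a(e)}(\alpha).$$

Each $\Theta_\alpha$ is a value of $\Theta$ at three points of the cube, so $|\Theta_\alpha|\le\delta_0$. By Hölder's inequality and (11), $\sum_\alpha|\Theta_\alpha|\le4$. Since $\sum_\alpha\hat f_0(\alpha)^2\le1$, the Cauchy–Schwarz inequality yields

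$$\Big|\mathbb E\,b\prod_{a=0}^3f_a(w_a)\Big|\le\Big(\sum_\alpha\Theta_\alpha^2\Big)^{1/2}\le2\sqrt{\delta_0}\le\delta .\qquad\square$$
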